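# Bandit Task Assignment with Unknown I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit task assignment when the tasks that may be started change from round to round. Each round brings an *offer*, a downward-closed family of sets of at most $M$ out of $N$ tasks. Offers are i.i.d. from an arbitrary unknown distribution. Rewards and processing times have unknown distributions and are independent across tasks. Processing times are at most a known $C$, and the running tasks must satisfy a downward-closed constraint. The optimal policy then solves a control problem with exponentially many states and up to doubly exponentially many inputs.

We show that the minimax regret against this policy is $\tilde\Theta(M\sqrt{CNT})$ whenever $C\ge2$, $N\ge3M$ and $T\ge C^3M^2N$. For $k$-extendible constraints with $k\le M$, the leading term of our bound is $\tilde O(\sqrt{(kC+M)MNT})$, which is optimal in the same range if $kC\ge M$. The main tool is a method for average-reward planning from sampled inputs. Its sample complexity is independent of the number of possible inputs and logarithmic in the number of states. The results are statistical: the algorithm takes exponential time in general.

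## 1 Introduction

In the *bandit task assignment* problem of Ito et al. [10], a player starts tasks that occupy resources for random periods, and learns their rewards and processing times as they finish. Every task is available in every round. It is therefore nearly optimal to repeat one fixed set of tasks, and this fact underlies the $\tilde O(\sqrt{CMNT})$ regret bound of [10].

In ride-sharing, crowdsourcing and computing clusters, a task can be started only when it is requested. The player must then decide whether a request is worth the later requests it may block. The answer depends on which tasks are running, on their ages, and on the joint distribution of future requests. This paper determines the cost of learning such a policy when no structure is assumed on that distribution.

We describe the requests of a round by an *offer*: the family of task sets that may be started in that round. The model contains the following examples.

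**Example 1 (No arrivals).** If every feasible set is always offered, we obtain the problem of [10] with independent tasks.

**Example 2 (Reusable workers).** A task is a worker–job pair, and a worker handles one job at a time. Each round brings a random set of jobs and a random set of willing workers, with arbitrary correlations. The offer consists of the matchings between them. The case of one job per round and known distributions is studied in [7, 16].

**Example 3 (Blocking bandits).** The running set is unconstrained, but a task cannot be restarted until it finishes. A constant offer gives combinatorial blocking bandits with stochastic delays [3]. Random offers add arbitrary random availability.

### 1.1 Contribution

Suppose that the constraint is $k$-extendible with $k\le M$, or put $k=M$ for an arbitrary constraint. Matroids have $k=1$ and matchings have $k=2$. Under the assumptions of Section 2, our algorithm has regret

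$$\tilde O\Big(\sqrt{kCMNT}+M\sqrt{NT}+kC^2MN\Big)$$

against the optimal policy, with no approximation factor (Theorem 4.1).

For $C\ge2$, $N\ge3M$ and $T\ge kCN$, the first term is necessary even when rewards and the offer distribution are known (Theorem 4.5). Arrivals thus raise the worst-case regret by a factor of $\sqrt M$ over [10]. The second term cannot be removed: for large $T$ it is attained with $N=4M$ and $k=C=2$, when only the offer distribution is unknown (Theorem 4.6).

The first difficulty is that the offer distribution cannot be estimated, since no offer need ever appear twice. Planning in the empirical model can overfit (Remark 3.3). We instead solve logarithmically many discounted empirical problems. Each uses fresh offers, has half the horizon of the previous one, and takes the previous solution as its terminal value.

The second difficulty is that the optimal policy depends on whole processing-time distributions. We plan with pessimistic processing times and compensate with a reward bonus. We then pad each real processing time, using its rank among earlier ones, so that the padded times follow the planned distribution.

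**Summary of contributions.**

1. We determine the minimax regret under arbitrary unknown i.i.d. offers, up to logarithmic factors, in the range stated in the abstract.
2. We identify the effect of the constraint as a factor $\sqrt k$ when $kC\ge M$.
3. We prove a planning theorem for general finite-state systems driven by observed i.i.d. inputs (Theorem 3.1 and Corollary 3.2).

## 2 Problem Setup

Let $\mathcal A\subseteq2^{[N]}$ be downward closed. An *offer* is a nonempty downward-closed family $X\subseteq\mathcal A$ whose members have size at most $M$.

In round $t$, the player observes the set $B_t$ of running tasks and an offer $X_t$, drawn independently from an unknown distribution $P$. It starts a set $A_t\in X_t$ with $A_t\cap B_t=\emptyset$ and $A_t\cup B_t\in\mathcal A$.

Each run of task $i$ draws a reward and a processing time $(r,c)\in[0,1]\times[C]$ from an unknown distribution depending on $i$. A run started in round $t$ finishes at the beginning of round $t+c$, when $(r,c)$ is revealed. The two coordinates may be dependent. Different runs are independent of each other and of the offers. We write $\bar r_i=\mathbf E[r]$ and $G_i(\tau)=\Pr[c>\tau]$. The player knows $\mathcal A$, $M$, $C$ and the horizon $T$.

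The family $\mathcal A$ is *$k$-extendible* [12] if, whenever $I\subseteq I'\in\mathcal A$ and $I+i\in\mathcal A$, some $Z\subseteq I'\setminus I$ with $|Z|\le k$ satisfies $(I'\setminus Z)+i\in\mathcal A$. We fix $k\in[M]$ such that either $k=M$ or $\mathcal A$ is $k$-extendible, and put $\kappa=kC$.

**Models and regret.** A *model* $\theta=(w,H)$ specifies a reward $w_i\ge0$ and a survival function $H_i$ for each task, with $H_i(0)=1$ and $H_i(C)=0$. The true model is $\theta^*=(\bar r,G)$.

A *state* $s\in\{0,\dots,C-1\}^N$ lists the ages of the running tasks, with $s_i=0$ if task $i$ is not running. Let $\mathcal S$ be the set of states with support in $\mathcal A$. A run of age $\tau$, where $\tau=0$ for a new run, continues into the next round with probability $H_i(\tau+1)/H_i(\tau)$. Here $0/0=0$. For $h\in\mathbb R^{\mathcal S}$, define

$$(F_Xh)(s)=\max_{A\in X\text{ allowed at }s}\Big\{w(A)+\mathbf E[h(s')\mid s,A]\Big\},\qquad F=\mathbf E_{X\sim P}F_X,$$

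where $w(A)=\sum_{i\in A}w_i$ and $s'$ is the next state. By backward induction, the optimal expected reward of runs started in $T$ rounds is $V(\theta)=(F^T0)(0)$. The regret is

$$R_T=V(\theta^*)-\mathbf E\sum_{t=1}^T\bar r(A_t).$$

Throughout, $\|h\|=\max h-\min h$ is the span seminorm. Let $\mathcal H$ be the set of functions $h$ that do not decrease when running tasks are deleted from the state. This set is closed and convex.

**Proposition 2.1.** *Fix a model and let $\sigma\ge M\max_iw_i$. Let $h\in\mathcal H$ and $\bar g=\max(Fh-h)$.*

*(a) For all offers $X,X'$, we have $F_Xh\in\mathcal H$ and $\|F_Xh-F_{X'}h\|_\infty\le\sigma$.*

*(b) We have $\|h\|\le C\bar g$, $\ \bar g\le\sigma+\|Fh-h\|$, and $V(\theta)\le(T+C)\bar g$.*

The last inequality takes the place of Proposition 2.2 of [10]. The next proposition bounds the extra reward needed to offset longer processing times.

**Proposition 2.2.** *Let $\theta=(w,H)$, $\eta_i>0$ and $x_i=\sqrt{\kappa\eta_i}$. Suppose that, for all $i$ and $\tau$,*

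$$H_i(\tau)-G_i(\tau)\le\sqrt{\eta_iH_i(\tau)},\qquad w_i\ge(1+x_i)(\bar r_i+x_i).$$

*Then $V(\theta)\ge V(\theta^*)$.*

Proofs not given in the main text are in Appendix A.

## 3 Algorithm

### 3.1 Planning from Sampled Inputs

This subsection applies beyond task assignment. Let $\mathcal S$ be any finite set, and let the input $X$ take values in any measurable space. Assume that each $F_X:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ is monotone and commutes with adding constants. Assume also that $X\mapsto F_Xh$ is bounded and measurable for each $h$. These operators and their averages are nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|$.

**Algorithm 1** (Planning with halving horizons)

*Input:* $J$ independent batches of $n$ inputs each.

1. Set $y_0=0$.
2. For $j=1,\dots,J$, let $\hat F_j$ be the average of $F_X$ over batch $j$. Set $\lambda_j=2^{J-j}$, and let $y_j$ solve
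$$(1+\lambda_j)\,y_j=y_{j-1}+\lambda_j\hat F_jy_j.$$
3. Return $h=y_J$.

Each equation has a unique solution by the contraction principle.

**Theorem 3.1.** *Let $\mathcal H\ni0$ be a closed convex set that every $F_X$ maps into itself. Suppose that $\|F_Xh-F_{X'}h\|_\infty\le\sigma$ for all $h\in\mathcal H$ and all $X,X'$. Put*

$$\epsilon=\sigma\sqrt{2\ln(2J|\mathcal S|/\delta)/n}.$$

*Algorithm 1 returns $h\in\mathcal H$, and with probability at least $1-\delta$, every $u\in\mathbb R^{\mathcal S}$ satisfies*

$$\|Fh-h\|\le\|Fu-u\|+2^{2-J}\|u\|+4J\epsilon.$$

*Proof.* Suppose that $(1+\lambda)z=y+\lambda\Phi z$, where $\Phi$ is nonexpansive. For any $v$,

$$(1+\lambda)(z-v)=y-v+\lambda(\Phi v-v)+\lambda(\Phi z-\Phi v).$$

Hence

$$\|z-v\|\le\|y-v+\lambda(\Phi v-v)\|.\tag{1}$$

Let $z_j$ solve $(1+\lambda_j)z_j=y_{j-1}+\lambda_jFz_j$. By induction, $y_j$ and $z_j$ lie in $\mathcal H$, because their defining contractions preserve $\mathcal H$.

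The vector $z_j$ is independent of batch $j$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat F_jz_j-Fz_j\|\le\epsilon$ for all $j$. On this event, (1) with $\Phi=\hat F_j$ and $v=z_j$ gives

$$\|y_j-z_j\|\le\lambda_j\|\hat F_jz_j-Fz_j\|\le\lambda_j\epsilon.\tag{2}$$

With $\Phi=F$, (1) and the triangle inequality give, for every $v$,

$$\|Fz_j-z_j\|=\frac{\|z_j-y_{j-1}\|}{\lambda_j}\le\|Fv-v\|+\frac{2\|y_{j-1}-v\|}{\lambda_j}.$$

For $j=1$, the choice $v=u$ bounds this by $\|Fu-u\|+2^{2-J}\|u\|$. For $j>1$, take $v=z_{j-1}$. By (2), the residual grows by at most $2\lambda_{j-1}\epsilon/\lambda_j=4\epsilon$. Finally, $\lambda_J=1$, so (2) gives $\|Fy_J-y_J\|\le\|Fz_J-z_J\|+2\epsilon$. ∎

The sampling error is governed by the one-step noise $\sigma$. The span of $u$ affects only the number of batches, and only logarithmically. This is why the term $M\sqrt{NT}$ of our regret bound contains no power of $C$.

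**Corollary 3.2.** *Consider a finite-state decision process in which an i.i.d. input is observed before each action. Action sets are finite. Rewards in $[0,1]$ and transition probabilities are known functions of state, input and action. Suppose that $Fh^*=h^*+g^*$ for a constant $g^*$, and that $\|h^*\|\le\Lambda$ for a known $\Lambda\ge1$.*

*For $\gamma\in(0,1]$ and $J=\lceil\log_2(8\Lambda/\gamma)\rceil$, a sample of*

$$O\big(\Lambda^2J^3\gamma^{-2}\ln(J|\mathcal S|/\delta)\big)$$

*inputs suffices to find, with probability at least $1-\delta$, a policy whose expected reward over any $T$ rounds is at least $(g^*-\gamma)T-3\Lambda$.*

**Remark 3.3.** Solving the empirical average-reward equation does not give this guarantee. Take $n$ samples of an input uniform on $[nT^2]$. From a state $o$, input $y$ pays 1 and leads to a state $v_y$. At $v_y$, *leaving* pays 0 and returns to $o$. *Waiting* pays $3/4$ and returns to $o$ only on input $y$.

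The empirical optimal gain exceeds $3/4$, so at an unsampled $y$ the empirical greedy policy leaves on every input other than $y$. It earns $T/2+O(1)$ in expectation, whereas always waiting earns at least $3T/4$.

### 3.2 The Learning Algorithm

Set

$$L=\lceil4\log_2(2NCT)\rceil,\quad n_0=\kappa L,\quad b=(L+1)n_0,\quad \ell_0=NL^4+\big\lceil\sqrt{NbT/M}\big\rceil.$$

**Initialization.** Repeat the following step $\ell_0$ times. Start a largest offered set of tasks that have each been run fewer than $b$ times. If this set is nonempty, idle for the next $C-1$ rounds, regardless of when its tasks finish.

Afterwards, let $D$ be the set of tasks with fewer than $b$ runs. Delete these tasks from the problem and from all offers.

**Pools.** The runs of each remaining task are stored in pools $0,\dots,L$, each initially holding $n_0$ runs. Pool $e$ is full at size $2^en_0$. New runs enter the first pool that is not full, called the *open* pool.

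A task is in *stage* $(e,l)$ if pool $e$ is open and has size in $[\nu,2\nu)$, where $\nu=2^ln_0$. Since $0\le l<e\le L$, a task has at most $L^2$ stages. Stage $(e,l)$ lasts for at most $\nu$ runs.

For task $i$ in stage $(e,l)$, let $\hat r_i$ and $\hat G_i$ be the empirical mean reward and survival function of the full pool $e-1$. That pool has at least $\nu$ runs. Define

$$d_i=\sqrt{L/\nu},\qquad w_i=\hat r_i+49\sqrt\kappa\,d_i,\qquad H_i(\tau)=\min\Big\{1,\big(\sqrt{\hat G_i(\tau)}+2d_i\big)^2\Big\}\quad(\tau<C).\tag{3}$$

Since $\nu\ge n_0$, we have $\sqrt\kappa\,d_i\le1$ and $w_i\le50$.

**Padding.** Suppose that the $j$-th run in the open pool of task $i$ finishes with processing time $c_j$. Draw $\xi_j$ uniformly from $[0,1)$ and set

$$U_j=\frac{|\{j'\le j:c_{j'}>c_j\}|+\xi_j\,|\{j'\le j:c_{j'}=c_j\}|}{j},\qquad\tilde c_j=\min\{\tau:H_i(\tau)\le U_j\}.\tag{4}$$

The algorithm treats the run as lasting $\max\{c_j,\tilde c_j\}$ rounds. The resulting *padded state* includes every task that is really running, so an action allowed at the padded state is feasible.

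The next fact is the validity of smoothed conformal p-values [17].

**Lemma 3.4.** *If $c_1,c_2,\dots$ are i.i.d., then $U_1,U_2,\dots$ are independent and uniform on $[0,1)$.*

*Proof.* Condition on the multiset $\{c_1,\dots,c_j\}$ and on $(c_{j'},\xi_{j'})_{j'>j}$. This determines every $U_{j'}$ with $j'>j$. By exchangeability, $c_j$ is a uniformly chosen element of the multiset, so $U_j$ is conditionally uniform. ∎

**Algorithm 2** (Phased planning with padding)

Run the initialization. Then repeat the following for phases $q=1,2,\dots$ until round $T$.

1. Let $t_q$ be the number of elapsed rounds. Form the model $\theta_q$ by (3).
2. Run Algorithm 1 for $\theta_q$, with $J=L$ batches of $\lfloor t_q/L\rfloor$ past offers. Call its output $h_q$.
3. In each round, start a set attaining the maximum in $(F_{X_t}h_q)(s_t)$, where $s_t$ is the padded state. Stop when some task changes stage or this step has lasted $t_q$ rounds. A run counts toward its pool when it starts.
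4. Idle for $C$ rounds.

We write $l_q$ for the number of rounds in step 3 of phase $q$.

## 4 Regret Analysis

**Theorem 4.1.** *In the setting of Section 2, for every offer distribution, Algorithm 2 satisfies*

$$R_T=O\Big(L^2\sqrt{(kC+M)MNT}+L^4kC^2MN\Big).$$

The initialization lasts at most $\ell_0+NbC$ rounds. If $T$ is no larger than this, the theorem follows from $R_T\le MT$, so assume otherwise. Let $\theta^*_D$ be the true model with $D$ deleted, and put $g=V(\theta^*_D)/(T+C)\le M$.

**Lemma 4.2.** $V(\theta^*)\le(T+C)\,\mathbf E[g]+TNb/\ell_0$.

We analyze an *ideal process*, in which every run after the initialization lasts exactly $\tilde c_j$ rounds, even if $\tilde c_j<c_j$. To couple it with the real process, draw in advance an independent table of triples $(r_j,c_j,\xi_j)_{j\ge1}$ for each pool of each task.

Let $c_0$ be a sufficiently large absolute constant, and put

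$$\varepsilon(t)=c_0ML^2\sqrt{N/t},\qquad\Lambda=(50+c_0)CM.$$

Call phase $q$ *good* if $\|h_q\|\le\Lambda$ and $Fh_q-h_q\ge g-\varepsilon(t_q)$, where $F$ is the operator of $\theta_q$.

**Lemma 4.3.** *With probability at least $1-2/T$, all of the following hold:*

*(i) the real and ideal processes coincide;*

*(ii) $w_i-\bar r_i\le50\sqrt\kappa\,d_i$ for every remaining task in every phase;*

*(iii) every phase is good.*

**Lemma 4.4.** *In the ideal process, with $w$ denoting the rewards of the current model,*

$$\mathbf E\sum_q\sum_{t\in\text{phase }q}w(A_t)\ge\mathbf E\sum_{q\text{ good}}\big((g-\varepsilon(t_q))\,l_q-\Lambda\big).$$

*Proof of Theorem 4.1.* Since $g\le M$ and $w(A_t)\le50M$, the failure event of Lemma 4.3 contributes $O(M)$. The three lemmas therefore give

$$R_T\le\frac{TNb}{\ell_0}+\mathbf E\Big[M\Big(T+C-\sum_ql_q\Big)+\sum_q\big(\varepsilon(t_q)l_q+\Lambda\big)+50\sqrt\kappa\sum_{t>t_1}\sum_{i\in A_t}d_i\Big]+O(M).\tag{5}$$

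Every phase but the last either changes a stage or doubles the elapsed time. There are thus $K\le(N+1)L^2$ phases, and

$$T-\sum_ql_q\le\ell_0+NbC+KC.$$

Every round $t$ in step 3 of phase $q$ has $t\le2t_q$. Hence $\sum_q\varepsilon(t_q)l_q=O(ML^2\sqrt{NT})$.

A stage with $m\le\nu$ runs contributes $m\sqrt{L/\nu}\le\sqrt{Lm}$ to the last sum in (5). There are at most $NL^2$ stages and $MT$ runs. By Cauchy–Schwarz, that sum is at most $\sqrt{L^3MNT}$.

Finally, $TNb/\ell_0+M\ell_0=O(L\sqrt{\kappa MNT}+MNL^4)$, and $MNbC+K(MC+\Lambda)=O(kC^2MNL^2)$. Substituting into (5) proves the theorem. ∎

### 4.1 Regret Lower Bounds

**Theorem 4.5.** *Let $k\in[M]$, $C\ge2$, $N\ge3M$ and $T\ge kCN$. There are a $k$-extendible constraint, whose sets have size at most $M$, and a known distribution on two offers with the following property. Even when all rewards equal 1, every algorithm has $R_T=\Omega(\sqrt{kCMNT})$ for some processing-time distributions.*

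**Theorem 4.6.** *Let $M\ge16$ be a multiple of 4, and let $N=4M$, $C=2$ and $T\ge M^3$. There is a bipartite matching constraint, with known deterministic rewards and processing times, on which every algorithm has $R_T=\Omega(M\sqrt{NT})$ for some offer distribution.*

Theorems 4.1 and 4.5 match up to logarithmic factors when $C\ge2$, $N\ge3M$, $kC\ge M$ and $T\ge kC^3MN$. Taking $k=M$ gives the minimax rate $\tilde\Theta(M\sqrt{CNT})$ over all constraints.

## 5 Related Work

The closest work is that of Ito et al. [10], from which we take the model without arrivals and the use of an initialization followed by phases. For blocking bandits, Basu et al. [5] and Atsidakou et al. [3] give efficient learners with constant-factor guarantees. The latter also show that beating the factor $1-1/e$ by a constant is NP-hard even with known distributions. This explains why we do not seek a polynomial-time algorithm for the general problem.

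For reusable resources, Dickerson et al. [7] and Sumita et al. [16] prove competitive ratios under known distributions. Zhang and Cheung [20] compare a learning algorithm with a linear programming relaxation.

General reinforcement learning bounds do not give Theorem 4.1. Bounds for factored MDPs [13, 19] grow with the number of values of a factor, which here is the number of possible offers. Results on exogenous inputs [15, 18], on transition lookahead [14] and on monotone stochastic optimization [1] concern episodes or discounting. Cutting our process into episodes at total cost $O(\sqrt T)$ requires episodes of length about $\sqrt T$, so polynomial dependence on the episode length is too costly.

Algorithm 1 is a proximal-point method. Its geometric schedule follows the recursive regularization of Allen-Zhu [2], developed by Foster et al. [8] and by Chen and Luo [6] for Euclidean convex and minimax problems. We apply that idea in the span seminorm, where (2) needs concentration at only one vector per batch.

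Sampled Bellman operators appear in empirical dynamic programming [9]. For tabular average-reward problems, Lee, Bravo and Cominetti [11] combine anchoring with recursive sampling and obtain a bound quadratic in the bias span. Corollary 3.2 is an analogue of their result for exogenous inputs. Theorem 3.1 replaces the span by the one-step noise.

The proof of Theorem 4.5 ends with the change-of-measure argument of Auer et al. [4].

## 6 Conclusion and limitation

With arbitrary unknown i.i.d. offers and independent tasks, the optimal assignment policy can be learned with $\sqrt T$ regret and polynomial dependence on all parameters. In the range given in Section 4.1, the bound is optimal up to logarithmic factors.

When $kC<M$ and $N\gg M$, the leading terms of our upper and lower bounds differ by a factor of up to $\tilde O(\sqrt{M/(kC)})$. We have not optimized the additive term. Unlike [10], we assume independence across tasks and do not exploit a lower bound on processing times. The algorithm needs to know $C$, works with up to $C^N$ states, and has not been evaluated experimentally.

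## A Omitted Proofs

### A.1 Proof of Proposition 2.1

(a) Suppose that $s$ is obtained from $\tilde s$ by deleting tasks. Every action allowed at $\tilde s$ is allowed at $s$, and the next states can be coupled to preserve the relation. Thus $F_Xh\in\mathcal H$.

Let $F_0$ be the operator that starts nothing. Starting tasks earns at most $\sigma$ and cannot increase the expected next value of $h$. Hence

$$F_0h\le F_Xh\le F_0h+\sigma.$$

(b) We have $F_0h\le Fh\le h+\bar g$. After $C$ idle rounds nothing is running, so $h(0)=F_0^Ch\le h+C\bar g$. Since $h(0)=\max h$, this gives $\|h\|\le C\bar g$.

Next, $(Fh)(0)\le(F_0h)(0)+\sigma=h(0)+\sigma$. Thus $\min(Fh-h)\le\sigma$, which is the second claim.

Finally,

$$V(\theta)\le(F^Th)(0)-\min h\le T\bar g+\|h\|\le(T+C)\bar g.\qquad∎$$

### A.2 Proof of Proposition 2.2

We build a policy for $\theta$, called the *follower*. It simulates an optimal policy for $\theta^*$ on the same offers and starts some of the tasks that the simulation starts. Each of its runs therefore has a simulated twin. A run is *late* while it is still running and its twin has finished.

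**Refusals.** In a given round, let $I_0$ and $I_1$ be the follower's non-late and late running tasks. Let $A$ be the set started by the simulation. Then $I_0\cap A=\emptyset$, and both $I_0\cup A$ and $I_0\cup I_1$ belong to $\mathcal A$.

Deleting at most $k|I_1|$ tasks from $A$ makes it allowed for the follower. If $k=M$, keep all of $A$ when $I_1=\emptyset$, and delete all of it otherwise. If $\mathcal A$ is $k$-extendible, insert the elements of $I_1$ into $I_0\cup A$ one at a time. An element that is in the remaining part of $A$ is deleted from $A$. Any other element requires at most $k$ deletions from $A$, by extendibility.

Call the deleted starts *refused* and the others *accepted*. A run is late for at most $C$ rounds, so

$$\#\text{refused starts}\le\kappa\cdot\#\text{runs that are ever late}.\tag{6}$$

**Processing times.** For a refused start of task $i$, draw the simulated time independently from $G_i$.

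For an accepted start, drop the index $i$, put $\rho=x/(1+x)$, and draw $\xi$ uniformly from $(0,1)$. If $\xi\le\rho$, the follower skips the task, and we set $Y=0$. Otherwise it starts the task, which takes a time $Z$ with survival function $H$, and we set

$$\zeta=\min\{\tau\ge0:\xi^2H(\tau)\le\eta\},\qquad Y=\min\{Z,\zeta\}.$$

For every $\tau\ge0$,

$$\Pr[Y>\tau]\le H(\tau)\Pr[\xi^2H(\tau)>\eta]=\big(H(\tau)-\sqrt{\eta H(\tau)}\big)_+\le G(\tau).$$

So $Y$ can be coupled with a time $c\ge Y$ whose survival function is $G$. The follower learns $Y$ after $Y$ rounds. It then draws $c$ from this coupling and uses it as the simulated time. This requires no knowledge of the future.

Given the offers and all earlier draws, every simulated time has its true distribution. The simulation therefore has expected reward $V(\theta^*)$.

**Accounting.** An accepted start becomes late only if $\xi>\rho$ and $Z>\zeta$. Since $H(\zeta)\le\eta/\xi^2$, this has probability at most

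$$\int_\rho^1\frac{\eta}{\xi^2}\,d\xi=\frac\eta x=\frac x\kappa.$$

Let $m_i$ be the expected number of accepted starts of task $i$. By (6) and $\bar r_i\le1$,

$$V(\theta^*)\le\sum_im_i(\bar r_i+x_i)\le\sum_i\frac{m_iw_i}{1+x_i}.$$

The last sum is the follower's expected reward, which is at most $V(\theta)$. ∎

### A.3 Proof of Corollary 3.2

Take $\sigma=1+3\Lambda$ and the least $n$ for which $\epsilon\le\gamma/(8J)$. Since $J\ge3$, we have $2^J\epsilon\le\Lambda$.

The proof of Theorem 3.1 uses the noise bound only at the vectors $z_j$. By (1), $\|z_j-h^*\|\le\|y_{j-1}-h^*\|$. As long as (2) has held for all earlier batches,

$$\|z_j-h^*\|\le\Lambda+2^J\epsilon\le2\Lambda.$$

Then $\|z_j\|\le3\Lambda$, and the noise bound holds at $z_j$. Apply Hoeffding's inequality to each batch conditionally on the earlier ones. With $u=h^*$, we obtain $\|Fh-h\|\le\gamma$ and $\|h\|\le3\Lambda$ with probability at least $1-\delta$.

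At a state minimizing $h-h^*$, monotonicity gives $Fh-h\ge g^*$. Hence $Fh-h\ge g^*-\gamma$ at every state. Summing this inequality along the trajectory of the policy greedy for $h$ proves the claim. ∎

### A.4 Proof of Lemma 4.2

For $I\subseteq[N]$, let $\mu(I)=\mathbf E\max\{|A|:A\in X,\ A\subseteq I\}$. Offers are downward closed, so any policy starts at most $\mu(I)$ tasks of $I$ per round in expectation. Simulating these runs instead of starting them gives $V(\theta_I^*)\ge V(\theta^*)-T\mu(I)$.

Let $D_j\supseteq D$ be the set of tasks with fewer than $b$ runs before initialization step $j$. Conditionally on the past, that step starts $\mu(D_j)$ tasks in expectation. The initialization starts at most $Nb$ runs, so

$$\ell_0\,\mathbf E\mu(D)\le\sum_j\mathbf E\mu(D_j)\le Nb.\qquad∎$$

### A.5 Proof of Lemma 4.3

**Task estimates.** Let $\hat r^{(j)}$ and $\hat G^{(j)}$ be the empirical quantities of the first $j$ entries of a table of task $i$. Let $\mathcal E_1$ be the event that, for all tables, all $j\le T$ and all $\tau$,

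$$|\hat r^{(j)}-\bar r_i|\le\sqrt{L/j},\qquad\Big|\sqrt{\hat G^{(j)}(\tau)}-\sqrt{G_i(\tau)}\Big|\le\sqrt{L/j}.$$

Use Hoeffding's inequality for the first bound, and Chernoff's bound with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ for the second. The event fails with probability at most $2NCT(L+1)e^{-L}\le1/T$.

Assume $\mathcal E_1$. A run in position $j>\nu$ of the open pool satisfies

$$\sqrt{\hat G^{(j)}}\le\sqrt{G_i}+d_i\le\sqrt{\hat G_i}+2d_i.$$

Thus $U_j<\hat G^{(j)}(c_j-1)\le H_i(c_j-1)$, and so $\tilde c_j\ge c_j$. This proves (i). Claim (ii) follows from $|\hat r_i-\bar r_i|\le d_i$.

Also, $\sqrt{G_i}\le\sqrt{H_i}\le\sqrt{G_i}+3d_i$, which gives $H_i-G_i\le6d_i\sqrt{H_i}$. Put $\eta_i=36d_i^2$, so that $x_i=6\sqrt\kappa\,d_i\le6$. Then

$$(1+x_i)(\bar r_i+x_i)\le\bar r_i+8x_i\le w_i.$$

Deleting tasks preserves extendibility, so Proposition 2.2 yields

$$V(\theta_q)\ge V(\theta_D^*)=(T+C)g.\tag{7}$$

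**Planning.** Condition on all tables. The offers remain i.i.d. A model in (3) is now determined by specifying, for each task, its stage or that it was deleted. There are at most $(L^2+1)^N$ such models.

Fix one of them, and put $\sigma=50M$ and $\lambda=2^L\ge2CT$. Let $u\in\mathcal H$ solve $(1+\lambda)u=\lambda Fu$, so that $Fu-u=u/\lambda$. Proposition 2.1(b) gives $\|u\|\le C\sigma+C\|u\|/\lambda$, and hence $\|u\|\le2C\sigma$. Therefore

$$\|Fu-u\|+2^{2-L}\|u\|\le5\sigma/T.$$

By Proposition 2.1(a), Theorem 3.1 applies. Use it for every such model and every $t\in[\ell_0,T]$, with $\delta=T^{-2}(L^2+1)^{-N}$. Since $|\mathcal S|\le C^N$, we have $\ln(2L|\mathcal S|/\delta)=O(NL)$. With probability at least $1-1/T$, every one of these calls returns $h\in\mathcal H$ with

$$\|Fh-h\|\le\varepsilon(t).\tag{8}$$

In particular, (8) holds for the calls that the algorithm makes.

By (7) and Proposition 2.1(b), $\max(Fh_q-h_q)\ge g$. With (8), this gives $Fh_q-h_q\ge g-\varepsilon(t_q)$. Since $t_q\ge NL^4$, we have $\varepsilon(t_q)\le c_0M$, and Proposition 2.1(b) gives $\|h_q\|\le\Lambda$. This proves (iii). ∎

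### A.6 Proof of Lemma 4.4

The decisions and the length of the initialization do not depend on the tables. Afterwards, the ideal process depends on an open pool only through its ranks $U_j$.

Fix possible values of $t_q$ and $D$, and of the index $e_i$ and size $n_i$ of each open pool at the start of phase $q$. The event that these values occur is determined by:

- the first $t_q$ offers;
- the tables of pools $e<e_i$ of each task $i$;
- the first $n_i$ ranks of pool $e_i$ of each task $i$.

On that event, the same data determine $\theta_q$, $h_q$ and whether the phase is good. Condition on these data.

By Lemma 3.4 and the independence of the tables, the unused ranks of the open pools are independent uniform variables. They are also independent of the later offers, which remain i.i.d. By (4), $\tilde c_j>\tau$ exactly when $U_j<H_i(\tau)$. The padded times in the phase are therefore independent, with survival functions $H_i$.

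So the padded state follows the model $\theta_q$ exactly. Given the padded history before a round $t$ of step 3,

$$\mathbf E[w(A_t)+h_q(s_{t+1})]=(Fh_q)(s_t).$$

The length $l_q$ is a bounded stopping time for this history. In a good phase, optional stopping bounds the expected sum of $w(A_t)$ below by $(g-\varepsilon(t_q))\,\mathbf E[l_q]-\Lambda$. In any other phase the sum is nonnegative. Summing over $q$ proves the lemma. ∎

### A.7 Proof of Theorem 4.5

Both lower bounds use the following identity. Let $W_t(s)$ be the optimal value from state $s$ in rounds $t,\dots,T$, and let $Q_t(s,A)=\bar r(A)+\mathbf E[W_{t+1}(s')\mid s,A]$. Telescoping gives

$$R_T=\sum_t\mathbf E\Big[\max_{A\in X_t\text{ allowed}}Q_t(s_t,A)-Q_t(s_t,A_t)\Big].\tag{9}$$

Every term is nonnegative.

**Instance.** Take $\lfloor M/k\rfloor$ groups. Each has $k$ *rows* of $n=\lfloor N/M\rfloor-1\ge2$ tasks, and $k$ further *column tasks*. Any leftover tasks belong to no feasible set.

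Two tasks conflict if they lie in the same row, or if one is a row task and the other is a column task of the same group. Feasible sets are those without conflicts. They have at most $k$ tasks per group, so the constraint is $k$-extendible.

With probability $1/2$, the offer consists of all feasible sets of row tasks. Otherwise it consists of all sets of column tasks. Column tasks take one round. Put

$$p=\frac1{8kC},\qquad\epsilon=\frac1{16}\sqrt{\frac{np}T}\le\frac p2.$$

Each row has one *special* task, chosen uniformly and independently. It takes $C$ rounds with probability $p-\epsilon$, while other row tasks do so with probability $p$. Otherwise a row task takes one round.

**Cost of a long run.** Let $s'$ be a state at round $t+1$ in which a given row is free. Let $s''$ be the same state with a task of age 1 in that row. Put $\Gamma=W_{t+1}(s')-W_{t+1}(s'')$. The added task surely runs for $C-1$ more rounds, so $\Gamma$ does not depend on which task of the row it is.

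From $s''$, one can imitate the optimal policy for $s'$, simulating the starts that the added task blocks. At most $k$ starts are blocked per round, so $\Gamma\le kC$.

From $s'$, one can imitate the optimal policy for $s''$. In the next $C-1$ rounds, one can also start the group's $k$ column tasks whenever they are offered and no task of the group is really running.

Suppose that the group is empty at the beginning of a round $t\le T':=T-C+1$. Whatever is started in its other rows, the probability that a long run begins there in rounds $t,\dots,t+C-2$ is at most $kCp=1/8$. Averaging over $s'$ gives

$$\mathbf E\Gamma\ge(C-1)\cdot\frac k2\cdot\frac78\ge\frac{kC}5.$$

Suppose also that row tasks are offered in round $t$. Replacing an ordinary task of the row by its special task increases $Q_t$ by $\epsilon\,\mathbf E\Gamma$. Starting the special task in an unused row increases $Q_t$ by $1-(p-\epsilon)\mathbf E\Gamma\ge7/8$. Both increases are at least $\epsilon kC/5$.

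Call $t\le T'$ a *mistake* for a row if row tasks are offered, its group is empty, and its special task is not started. Correcting the rows one at a time in (9) gives

$$R_T\ge\frac{\epsilon kC}5\,\mathbf E[\text{total number of mistakes over all rows}].$$

**Counting mistakes.** Fix a row, and condition on the special tasks of the other rows. In expectation, at least $7T'/16$ of the first $T'$ rounds offer row tasks while the group is empty.

Let $T_i$ count the starts of task $i$ of the row in the first $T'$ rounds. Write $\mathbf E_i$ when $i$ is special, and $\mathbf E_0$ when the row has no special task. Then $\sum_i\mathbf E_0T_i\le T'/2$ and $\mathrm{kl}(p,p-\epsilon)\le4\epsilon^2/p$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1n\sum_i\mathbf E_iT_i\le\frac{T'}{2n}+T'\sqrt{\frac12\cdot\frac{T'}{2n}\cdot\frac{4\epsilon^2}p}\le\frac{5T'}{16}.$$

Each row thus has at least $T'/8\ge T/16$ mistakes in expectation. There are at least $M/2$ rows, so the average regret is $\Omega(M\epsilon kCT)=\Omega(\sqrt{kCMNT})$. ∎

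### A.8 Proof of Theorem 4.6

**Instance.** For each $v\in[M]$, take tasks $a_{v0},a_{v1}$ with time 2 and reward 1, and tasks $b_{v0},b_{v1}$ with time 1 and reward $1/2$. Two tasks with the same $v$ conflict unless they are $a_{v\beta}$ and $b_{v\beta}$ for the same $\beta$. This is the matching constraint of $M$ disjoint copies of $K_{2,2}$.

By the Gilbert–Varshamov bound, there is a code $\mathcal Z\subseteq\{0,1\}^M$ with distance at least $M/4$ and $\ln|\mathcal Z|\ge M/8$. For $z\in\mathcal Z$, write $a(z)=\{a_{vz_v}:v\in[M]\}$, and define $b(z)$ likewise. Choose $z^*\in\mathcal Z$ uniformly and put $\epsilon=\frac1{16}\sqrt{M/T}$.

There are two equally likely kinds of offer.

- An *$a$-offer* contains all subsets of all sets $a(z)$.
- A *$b$-offer* contains all feasible sets of at most $3M/4$ $b$-tasks. Independently for each $z$, it also contains $b(z)$ and its subsets, with probability $1/2+\epsilon\mathbf 1[z=z^*]$.

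**Cost of a wrong choice.** Consider a round $t\in[2,T-1]$ in which an $a$-offer follows a $b$-offer. This has probability $1/4$, and nothing is running at the beginning of such a round.

Suppose that the player starts $a(z)$. In the next round it can start nothing under an $a$-offer. Under a $b$-offer it can start $M$ tasks if $b(z)$ is included, and at best $3M/4$ otherwise. The system is then empty again. Hence every $z\ne z^*$ satisfies

$$Q_t(0,a(z^*))-Q_t(0,a(z))=\epsilon M/16.$$

If the player starts a proper subset of some $a(z)$, adding a missing task earns 1. It blocks at most one start in the next round, at an expected cost of at most $3/4$. The gap in (9) is then at least $1/4\ge\epsilon M/16$. So every action other than $a(z^*)$ has gap at least $\epsilon M/16$.

**Probability of a wrong choice.** Condition on the kinds of all offers. The mutual information between $z^*$ and the offers is at most

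$$T\,\mathrm{kl}(1/2+\epsilon,\,1/2)\le4T\epsilon^2=M/64.$$

By Fano's inequality, the player starts $a(z^*)$ in round $t$ with probability at most

$$\frac{M/64+\ln2}{M/8}\le\frac12.$$

By (9), the average regret is at least $(T-2)\epsilon M/128=\Omega(M^{3/2}\sqrt T)=\Omega(M\sqrt{NT})$. ∎
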